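\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{{\bf w}}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\vs}{{\bf v}^*}
\newcommand{\dd}{\mathrm d}
\newcommand{\eg}{\varepsilon_{\rm gen}}
\newcommand{\poly}{\mathrm{poly}}

\title{Cycles of learning and forgetting for persistent stochastic gradient descent in Gaussian mixture classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the high-dimensional dynamics of persistent stochastic gradient descent need not reach a steady state, even for one neuron at vanishing learning rate. We use the three-cluster model of Mignacco, Krzakala, Urbani and Zdeborov\'a and alter the logistic loss only in its far tail. For every sample ratio, we construct such a loss and choose the other control parameters so that the test error alternates between almost zero and almost one half, from random initialization and for a time exponential in the dimension. The gaps between learning episodes can be made to obey any prescribed continuous interval map, up to a prescribed error per step. From an initialization with a small fixed overlap with the signal, any deterministic high-dimensional limit of the learning curve oscillates forever. From a deterministic such initialization, varying the persistence time produces every sequence of short and long gaps. The dynamical description for general losses therefore cannot be improved to a stationary one.
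\end{abstract}

\section{Introduction}

A central goal of the theory of learning is to predict where stochastic gradient descent (SGD) ends up. Mignacco, Krzakala, Urbani and Zdeborov\'a \cite{MKUZ} introduced \emph{persistent} SGD, in which each sample stays in the mini-batch for a random time. They described its high-dimensional limit on Gaussian mixtures by dynamical mean-field theory (DMFT), for a general non-convex loss. Their equations involve two-time kernels and must be integrated forward from the initial condition.

The natural improvement would be a theory of the final state, obtained by looking for solutions invariant under time translations. The setting seems favorable. There is one neuron, the learning rate is infinitesimal, the mini-batch process is stationary and reversible, and at each instant the weights follow a gradient. We prove that there may nevertheless be no final state, and that the long-time dynamics can be as complicated as the iteration of an arbitrary interval map.

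\paragraph{Related work ---} On bounded time intervals, DMFT has been proved for gradient flow \cite{CCM}, for discrete-time SGD with extensive batches \cite{GTMKZ}, and for small batches and their diffusion approximations \cite{FW,NI}. For persistent SGD with a convex loss, Mignacco and Urbani \cite{MU} computed the steady state numerically and assigned it an effective temperature. Non-convex problems were studied in \cite{MUZ,KU}, with a focus on signal recovery. When the loss is even, learning must start from a fluctuation of order $d^{-1/2}$, on a time scale that bounded-time results do not reach. Montanari and Wang \cite{MW} located the corresponding Hessian instability for gradient descent in multi-index models, and left its link with the later dynamics open. We prove the escape for our model in a small-batch regime.

Oscillation and chaos in training are known to arise from finite step sizes \cite{KT} and from normalization combined with weight decay \cite{Lob}. The cycles of \cite{CS} are probability currents within a stationary law. One-pass SGD on our model reduces to a planar differential equation \cite{BGJ}, which cannot be chaotic. The closest phenomena are collective oscillations in mean-field diffusions \cite{Sch,CDF}, in Langevin descent-ascent \cite{MP}, in molecular motors that attach and detach at random \cite{JP}, and in spiking neurons \cite{CTV}. Our mechanism borrows its intuition from the last two. We know of no earlier proof of sustained oscillation, periodic or not, in the high-dimensional limit of persistent SGD.

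\paragraph{Main contributions ---} We work with the three-cluster data, the door activation and the continuous-time dynamics of \cite{MKUZ}. We first derive a closed equation for the magnetization at small batch fraction and small data noise, valid for exponentially long times. We then design the tail of the loss so that this equation produces recurrent learning episodes with prescribed timing (Theorem~\ref{t:main}). This rules out a limiting test error for the seeded dynamics (Corollary~\ref{c:nolimit}) and gives chaos in the sense of symbolic dynamics (Theorem~\ref{t:words}). The sample ratio is arbitrary. The tail of the loss and the remaining control parameters are chosen by us.

\section{Setting and definitions}

We let $d\to\infty$ with $n=\alpha d$ samples.

\paragraph{Three-cluster dataset:} With $\vs=(1,\dots,1)$, the inputs are independent with law
\[
\x_\mu\sim\mathcal N\big(c_\mu\vs/\sqrt d,\ \Delta{\bf I}_d\big),\qquad
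\mathbb P(c_\mu=0)=\tfrac12,\quad \mathbb P(c_\mu=1)=\mathbb P(c_\mu=-1)=\tfrac14 .
\]
A sample is \emph{positive} ($y_\mu=1$) if $c_\mu\ne0$ and \emph{negative} ($y_\mu=-1$) otherwise. The classifier outputs the sign of $h^2-L^2$, where $h=\w^\top\x/\sqrt d$. Let $m=\w^\top\vs/d$ be the magnetization and let $q=\|\w\|_2^2/d$. The test error of $\w$ is exactly
\begin{equation}\label{e:gen}
\eg=\tfrac12\,\mathbb P\big(|\sqrt{\Delta q}\,Z|>L\big)+\tfrac12\,\mathbb P\big(|m+\sqrt{\Delta q}\,Z|<L\big),\qquad Z\sim\mathcal N(0,1).
\end{equation}

\paragraph{Loss function:} The loss of a sample is $\Lambda(y,h)=\ell\big(y(h^2-L^2)\big)$. Write $\ell_{\log}(v)=\ln(1+e^{-v})$. We call $\ell$ \emph{$\epsilon$-logistic} if it is smooth, positive and non-increasing, and
\[
\ell=\ell_{\log}\ \text{ on }(-\infty,1/\epsilon],\qquad
\sup|\ell-\ell_{\log}|\le e^{-1/\epsilon},\qquad \sup|\ell'-\ell'_{\log}|\le e^{-1/\epsilon}.
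\]

\section{Stochastic gradient-descent training dynamics}

\paragraph{Persistent SGD ---} The indicators $s_\mu(t)\in\{0,1\}$ are independent stationary Markov chains, defined for all real $t$. A sample becomes active at rate $1/\tau$ and inactive at rate $\rho=(1-b)/(b\tau)$. The mean batch fraction is therefore $b$. A \emph{spell} is a maximal interval of activity, and the \emph{age} of an active sample is the time since its spell began.

\paragraph{Stochastic gradient flow ---} At vanishing learning rate the weights follow the stochastic gradient flow (SGF)
\begin{equation}\label{e:sgf}
\dot\w=-\lambda\w-\sum_{\mu=1}^n s_\mu(t)\,\partial_h\Lambda(y_\mu,h_\mu)\frac{\x_\mu}{\sqrt d},\qquad \w(0)\sim\mathcal N(m_0\vs,R\,{\bf I}_d).
\end{equation}
The data, the indicators and $\w(0)$ are independent. The initialization is \emph{random} if $m_0=0$ and $R>0$. It is \emph{seeded} if $m_0\ne0$ is fixed as $d\to\infty$. The authors of \cite{MKUZ} simulate the first case, and use a small seed to solve their DMFT equations for this model.

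\section{Small-batch mean-field theory for SGF}\label{s:mf}

Measure the weights in a unit $A$ and time in a unit $B$, keeping the symbols $\lambda,\rho,R,m_0$ for the rescaled parameters. Equation \eqref{e:sgf} becomes
\begin{equation}\label{e:units}
\dot\w=-\lambda\w+\frac1{\Delta\sqrt d}\sum_\mu s_\mu f_{y_\mu}(h_\mu)\,\x_\mu,\qquad
f_\pm(h)=\pm kh\,\frac{\ell'\big(\pm(A^2h^2-L^2)\big)}{\ell'(-L^2)},
\end{equation}
where $k=2\Delta B|\ell'(-L^2)|$. We write $f=f_+$. We take $b$ small while keeping $f_\pm,\lambda,\rho,R,\alpha$ and the coupling
\[
j=\frac{b\alpha}{2\Delta}
\]
fixed. The symbol $o_b(1)$ denotes a quantity that vanishes as $b\to0$, uniformly in time and in all sufficiently large $d$.

Extend the magnetization by $m(t)=0$ for $t<0$. The \emph{particle born at time $s$} is the path
\[
H(t,s)=m(t)+u(t,s),\qquad \partial_tu=-\lambda u+f(m+u),\qquad u(s,s)=0 .
\]
It models the preactivation of a positive sample that has been active since time $s$. Its \emph{weight} at time $t$ is $\rho e^{-\rho(t-s)}\dd s$, so the total weight is one.

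\begin{proposition}\label{p:red}
Suppose that $f_\pm$ are odd and Lipschitz, $f_+$ is bounded, $f_-$ is non-increasing and $\lambda>0$. For every small $b$ there are $c>0$ and an event $\mathcal G$ of probability $1-o(1)$ as $d\to\infty$ with the following property. On $\mathcal G$, if $|m(0)|\le1$, then for all $t\le e^{2cd}$ we have $\Delta q(t)=o_b(1)$ and
\begin{equation}\label{e:red}
\dot m=-\lambda m+F+o_b(1),\qquad F(t)=j\int_{-\infty}^t\rho e^{-\rho(t-s)}f\big(H(t,s)\big)\,\dd s .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{a:red}. The error in \eqref{e:red} is an error in the equation, so the statement does not require stability of its solutions. Setting $V(h)=f(h)-\lambda h$ and $\Phi=\dot m+\lambda m$, we obtain for $t>0$
\begin{equation}\label{e:part}
\partial_tH=V(H)+\Phi(t),\qquad \Phi=F+o_b(1).
\end{equation}
Thus a group of samples that descends a steep part of the loss gives the same push to all the others.

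\section{Results}

\begin{theorem}\label{t:main}
Fix $\alpha>0$, $R\ge0$, $\epsilon\in(0,1/10)$ and a continuous map $\Psi:[0,1]\to[0,1]$. There are an $\epsilon$-logistic loss, parameters $L,\Delta,\lambda>0$ and $b\in(0,\epsilon)$, an open interval of values of $\tau$, a unit of time, and constants $T>\epsilon^{-2}$ and $c,m_*>0$, all independent of $d$, with the following property.

Run SGF from a random initialization, or from a seed $0<|m_0|\le m_*$. With probability tending to one there are times $t_1<t_2<\cdots$ such that, whenever $t_i\le e^{cd}$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\eg(t)\le\epsilon$ for $t\in[t_i+\epsilon,\ t_i+1/\epsilon]$;
\item $|\eg(t)-\frac12|\le\epsilon$ for $t\in[t_i+\epsilon T,\ t_{i+1}-\epsilon]$;
\item the numbers $x_i=t_{i+1}-t_i-T$ lie in $[0,1]$, with $x_1\ge1-\epsilon$ and $|x_{i+1}-\Psi(x_i)|\le\epsilon$.
\end{enumerate}
The first episode occurs at $t_1=O(\log d)$ in the random case and at $t_1=O(1)$ in the seeded case.
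\end{theorem}

\begin{corollary}\label{c:nolimit}
In the seeded case of Theorem~\ref{t:main}, suppose that for every $t$ the test error converges in probability to a deterministic value $\varepsilon_\infty(t)$, as DMFT asserts. Then
\[
\liminf_{t\to\infty}\varepsilon_\infty(t)\le\epsilon,\qquad \limsup_{t\to\infty}\varepsilon_\infty(t)\ge\tfrac12-\epsilon .
\]
\end{corollary}

Hence no correct theory of this limit can relax to a stationary state, however small the seed. The next result shows that a single loss can generate exponentially many different learning curves. We couple the indicators for different $\tau$ by rescaling the time of one realization.

\begin{theorem}\label{t:words}
Fix $\alpha>0$ and $\epsilon\in(0,1/10)$, and let $R=0$. There are an $\epsilon$-logistic loss, parameters $L,\Delta,\lambda,b$, a compact interval $\mathcal T\subset(0,\infty)$, a unit of time and constants $T,c,m_*>0$ such that, for each seed $0<|m_0|\le m_*$, the following holds with probability tending to one.

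For every $\tau\in\mathcal T$ there are times $t_i(\tau)$ satisfying (a) and (b). Moreover, let $K\le e^{cd}$, and let each of $I_2,\dots,I_K$ be either $[0.45,0.48]$ or $[0.52,0.55]$. For every such choice there is $\tau\in\mathcal T$ with $t_{i+1}(\tau)-t_i(\tau)-T\in I_i$ for all $2\le i\le K$.
\end{theorem}

The mechanism is as follows. The logistic part of the loss carries newly activated samples into a \emph{trap}, where the tail of the loss balances the ridge term. A large push releases the stored samples together, as a \emph{pulse}. The pulse travels along a gentle slope, and those of its members that are still in the batch eventually descend three steeper steps. The first step lifts $m$ above $L$, which is a learning episode, and releases the next pulse. The other two steps push later pulses while these cross a zone of variable speed, whose profile encodes $\Psi$. Between episodes the pulse leaves the batch and the ridge term brings $m$ back below $L$.

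Mini-batching is essential. For $b=1$ the regularized loss decreases and is $O(d)$ at time zero, so $\int_0^\infty\dot m^2\,\dd t=O(1)$. Each of our episodes moves $m$ by a fixed amount in a fixed time, which gradient flow can do only a bounded number of times.

The results have three limitations. First, the construction takes $b,\Delta,L,\lambda$ very small, and we make no claim about the unmodified logistic loss or the parameters simulated in \cite{MKUZ}. Second, $L$ is fixed during training, as in that paper, and forgetting occurs because $|m|$ falls far below $L$. Third, Theorem~\ref{t:words} is topological: it does not assert a positive Lyapunov exponent for typical $\tau$.

\appendix
\numberwithin{equation}{section}

\section{Derivation of the small-batch equation}\label{a:red}

In this appendix $C$ denotes constants independent of $b$, $d$ and $t$.

\subsection{Sample coordinates}

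Since $f_\pm$ are odd, replacing $\x_\mu$ by $-\x_\mu$ does not change \eqref{e:units}. We may thus assume $c_\mu\in\{0,1\}$. Write
\[
\x_\mu=(c_\mu+\sqrt\Delta g_\mu)\frac{\vs}{\sqrt d}+\sqrt\Delta\,\z_\mu,\qquad \w=m\vs+\w_\perp,
\]
where $g_\mu\sim\mathcal N(0,1)$ and $\z_\mu$ is standard Gaussian on the orthogonal complement of $\vs$. Put $n_b=bn/2$ and $f_\mu=f_{y_\mu}(h_\mu)$. For a vector $a$ indexed by samples, let $\|a\|^2=n_b^{-1}\sum_\mu a_\mu^2$ and $(sa)_\mu=s_\mu a_\mu$.

Define $u_\mu$ by $\dot u_\mu=-\lambda u_\mu+s_\mu f_\mu$ and $u_\mu(0)=0$. Then $\w_\perp=e^{-\lambda t}\w_\perp(0)+\sum_\mu u_\mu\z_\mu/\sqrt{\Delta d}$, and
\begin{align}
\dot m&=-\lambda m+\frac j{n_b}\sum_\mu s_\mu f_\mu\,(c_\mu+\sqrt\Delta g_\mu),\qquad h_\mu=c_\mu m+u_\mu+\xi_\mu,\label{e:m}\\
\xi_\mu&=\sqrt\Delta\Big(g_\mu m+e^{-\lambda t}\frac{\z_\mu^\top\w_\perp(0)}{\sqrt d}\Big)+\sum_{\mu'}\Big(\frac{\z_\mu^\top\z_{\mu'}}d-\delta_{\mu\mu'}\Big)u_{\mu'}.\label{e:xi}
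\end{align}
The \emph{null trajectory} solves the same system with the equation for $\dot m$ replaced by $m\equiv0$.

\subsection{The good event}

Let $S_l$ be the set of samples active at some time in $[l,l+1]$. Let $\mathcal G$ be the event that the following hold for all real $t$ and integers $l,l'$ in $[0,e^{2cd}]$.
\begin{enumerate}[label=(G\arabic*),nosep]
\item $\|\w_\perp(0)\|_2^2\le Cd$ and $\sum_{\mu\in S_l}\big(1+g_\mu^2+(\z_\mu^\top\w_\perp(0))^2/d\big)\le Cn_b$.
\item The matrix $(\z_\mu^\top\z_{\mu'}/d)$ indexed by $S_l\cup S_{l'}$ is within $C\sqrt b$ of the identity in operator norm.
\item For every $a\ge0$, the number of positive samples active throughout $[t-a,t]$ is within $Cbn_b$ of $n_be^{-\rho a}$.
\item At most $C\sqrt b\,n_b$ samples have two distinct spells that meet $[t-b^{-1/4},t]$.
\end{enumerate}
For fixed times, each condition fails with probability exponentially small in $d$. For (G1), (G3) and (G4) this follows from binomial and chi-square tail bounds; in (G4) a given sample is counted with probability at most $Cb^{3/2}$. For (G2) we condition on the indicators and use the following bound \cite{DS}. The singular values of a $D\times D'$ standard Gaussian matrix, with $D'\le D$, lie within $\sqrt{D'}+x$ of $\sqrt D$ with probability at least $1-2e^{-x^2/2}$. We take $x=\sqrt{bd}$.

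A union bound over a time grid of mesh $b$ now gives $\mathbb P(\mathcal G)\to1$ for small $c$. Between grid points we use that at most $Cbn_b$ samples switch in each cell, again by a binomial bound. Ages with $e^{-\rho a}<b$ are handled by monotonicity in $a$.

\subsection{Proof of Proposition~\ref{p:red}}

Insert $u(t)=\int_0^te^{-\lambda(t-t')}(sf)(t')\,\dd t'$ in \eqref{e:xi}. Since $\Delta\le Cb$, (G1) and (G2) give
\begin{equation}\label{e:xib}
\|s\xi(t)\|\le C\sqrt b\,\Big(1+|m(t)|+\int_0^te^{-\lambda(t-t')}\|sf(t')\|\,\dd t'\Big).
\end{equation}
Let $\Gamma(t)=\sup_{t'\le t}\|sf(t')\|$. By \eqref{e:m}, $|m|\le1+C\Gamma$. Positive samples contribute at most $C$ to $\Gamma$. For negative samples, monotonicity gives $u_\mu f_-(u_\mu+\xi_\mu)\le C|u_\mu||\xi_\mu|$. Their contributions to $\|u\|$ and to $\Gamma$ are therefore at most $C\sup\|s\xi\|$. Thus $\Gamma\le C+C\sqrt b(1+\Gamma)$, and for small $b$
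\begin{equation}\label{e:apriori}
\Gamma+|m|\le C,\qquad\|s\xi\|\le C\sqrt b .
\end{equation}
By (G2), $\|\sum_\mu u_\mu\z_\mu\|_2\le C\sqrt b\,d$. Hence $\Delta q\le Cb$.

Fix $a_0$. By (G3) and (G4), all but a fraction $e^{-\rho a_0}+o_b(1)$ of the active positive samples have age $a_\mu\le a_0$ and no other spell in the last $b^{-1/4}$ time units. For such a sample $u_\mu=o_b(1)$ at the start of its spell, because $f$ is bounded. Gr\"onwall's inequality gives
\[
|h_\mu(t)-H(t,t-a_\mu)|\le|\xi_\mu(t)|+C(a_0)\Big(o_b(1)+\int_{(t-a_0)_+}^ts_\mu|\xi_\mu|\,\dd t'\Big).
\]
Averaging, and letting $b\to0$ and then $a_0\to\infty$, we get
\begin{equation}\label{e:close}
\frac1{n_b}\sum_{\mu:\,c_\mu=1}s_\mu\min\big(1,|h_\mu(t)-H(t,t-a_\mu)|\big)=o_b(1).
\end{equation}
The term containing $g_\mu$ in \eqref{e:m} is at most $C\sqrt b$. The function $a\mapsto f(H(t,t-a))$ is bounded, and is $C(a_0)$-Lipschitz on $[0,a_0]$. So \eqref{e:close} and (G3) give \eqref{e:red}. \qed

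\medskip
The same proof gives \eqref{e:apriori} and \eqref{e:close} for the null trajectory, with $H\equiv0$.

\section{Construction of the loss}\label{a:loss}

\subsection{Encoding the map}

Choose $\delta\in(0,\epsilon)$ small. Replace $\Psi$ by a smooth function $\mathbb R\to[2\delta,1-2\delta]$ that is within $\epsilon/2$ of it on $[0,1]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,2)$ and equal to $\Psi$ on $[-\frac12,\frac32]$. Fix $\vartheta\in(0,1/10)$ with $\vartheta|\chi'|\le\frac12$. Choose a smooth $\theta:[0,14]\to[0,12]$ with $\theta'>0$, $\theta'=1$ near $14$, and
\begin{equation}\label{e:theta}
\begin{gathered}
\theta(y)=y-\vartheta\chi(5-y)\quad(0\le y\le8),\qquad \theta(9)=10,\\
\theta(13-\vartheta x)=11-x\quad(\delta\le x\le1-\delta),\qquad\theta(14)=12 .
\end{gathered}
\end{equation}
In particular $\theta(y)=y$ on $[0,3]\cup[6,8]$.

A parameter $p$ will describe the variation of $\tau$. Set
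\[
D(p)=3(e^{2p}-1)+6(e^p-1),\qquad \Psi_p(x)=\Psi\big(x-3(e^{2p}-1)\big)-D(p)/\vartheta .
\]
We restrict $p$ to the interval $\mathcal P=\{p:|D(p)|\le\vartheta\delta/2\}$. Then $\Psi_p$ takes values in $[\frac32\delta,1-\frac32\delta]$.

\subsection{Scales}

Let $r>0$ be small. In the units of Section~\ref{s:mf}, set
\[
Q=\ln\frac1r,\quad N=\frac Qr,\quad j=r^{20},\quad k=\frac{2r}j,\quad G=\frac Qj,\quad\lambda=r,\quad\rho=r-\frac pN,\quad\eta=e^{-1/\sqrt j}.
\]
Take $A=\sqrt{1+1/\epsilon}\,/G$ and $L=AQ^{5/2}$, so that the door is at $Q^{5/2}$ in the new units. Once $b$ is chosen, these values determine $\Delta$, $B$ and the original $\lambda$ and $\tau$.

We choose $r$ small, then $b$ small, and then let $d\to\infty$. From now on $O(\cdot)$ and $o(1)$ refer to $r\to0$ unless they involve $d$. They are uniform in $p\in\mathcal P$ and in the index of the episode. We write $\poly$ for a fixed power of $1/r$.

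\subsection{The drift}

We specify $V(h)=f(h)-rh$ for $h\ge0$, and extend it as an odd function. All pieces are joined smoothly, with slopes bounded by $\poly$.

\emph{Logistic part.} On $[0,G]$, $f$ is given by \eqref{e:units} with $\ell=\ell_{\log}$. On $[G,G_1]$, where $G_1=G+1/k$, the drift $V$ decreases to $1$.

\emph{Trap.} In the coordinate $y=h-G_1$, with $y_*=3+1/Q$,
\[
V=1-y\ \text{ on }[0,2],\qquad -2\le V\le-1\ \text{ on }[2,3],\qquad V=-1+Q^5(y-3)\ \text{ on }[3,y_*].
\]
We require $-2\le V'\le Q^5$ on $[0,y_*]$.

\emph{Chute.} For $y_*\le y\le3Q^3$ we require $Q^4/2\le V\le2Q^4$ and $V'\le Q^5$. Then $V$ decreases to $1$ over a length $1/Q$, ending at $h=Y:=G_1+3Q^3+1/Q$.

\emph{Readout.} For $0\le y\le14$ let $V(Y+y)=1/\theta'(y)$. A particle \emph{exits} when it reaches $E=Y+14$.

\emph{Track.} Let $\beta\ge0$ be smooth, supported in $[0,r]$, with integral one, $\beta=O(r^{-1})$ and $\beta'=O(r^{-2})$. Let $v$ be smooth and non-decreasing, equal to $1$ near $0$ and to $r^{-10}$ on $[r,\infty)$, with $v'=O(r^{-11})$. Define $V(X(a))=X'(a)$ for $a\ge0$, where $X(0)=E$ and
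\begin{equation}\label{e:track}
\begin{gathered}
X'(a)=v(a)+\frac1j\sum_{l=1}^3\kappa_le^{ra_l}\beta(a-a_l),\\
(a_1,a_2,a_3)=(N,\,N+4,\,2N+7),\qquad(\kappa_1,\kappa_2,\kappa_3)=(Q^3,\,6,\,3).
\end{gathered}
\end{equation}
The three bumps are the \emph{steps}. Finally, multiply $f$ by a smooth non-increasing cutoff that equals $1$ up to $X(2N+8)$ and vanishes one unit further.

\medskip
The following properties hold for small $r$, with $c_0>0$ depending only on $\epsilon$.
\begin{enumerate}[label=(L\arabic*),nosep]
\item $f\ge0$ on $[0,\infty)$, $f'(0)=k$ and $-\poly\le f'\le k$.
\item $jf=O(rQ)$ on $[G_1,X(N)]$, and $jf=O(r^{-3})$ on $[G_1,\infty)$.
\item For $0<h_1\le G$ and $h_2\ge h_1$, we have $c_0k\le V(h_1)/h_1\le k$ and $V(h_2)/h_2\le V(h_1)/h_1$.
\end{enumerate}
Indeed, $f(h)/h$ decreases on $[0,G_1]$ and is of order $k$ on $[0,G]$. Since $\kappa_le^{ra_l}=O(r^{-2})$, we get (L2), and $V'=X''/X'=O(r^{-14})$ on the track. This is less than $k-r$, because $k=2r^{-19}$. Beyond $G_1$, (L2) gives $f(h)/h=O(r^{-3})\ll k$, which completes (L3).

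We define $\ell$ beyond the logistic part by inverting \eqref{e:units}. It equals $\ell_{\log}$ up to $A^2G^2-L^2\ge1/\epsilon$. Past this point, (L1) and (L3) give $-e^{-1/\epsilon}\le\ell'\le0$. The support of $f$ ends at $Ah=O(r^{-2})$, so the remaining decrease of $\ell$ is $O(1/(kG))+O(r^{16}r^{-4})=o(1)$. Hence $\ell$ stays positive and is $\epsilon$-logistic. The function $f_-$ involves only the logistic part of $\ell$, so it is non-increasing and $O(k)$-Lipschitz. Proposition~\ref{p:red} therefore applies.

\section{Symmetry breaking}\label{a:escape}

We work on $\mathcal G$, and take $m_*=b$ in the rescaled units. Recall that $jk=2r$. Consider the linear system
\begin{equation}\label{e:lin}
\dot m=rm+2r\bar u+\mathsf e,\qquad\dot{\bar u}=km+(k-r-\rho)\bar u,\qquad\bar u(0)=0,
\end{equation}
with forcing $\mathsf e$. Its eigenvalues are $\sigma_+=k-r+\gamma$ and $\sigma_-=O(r)$, where $(k+\gamma-2r)(\gamma+\rho)=2rk$. Thus $\gamma=r(1+o(1))$. Set
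\[
\omega=k-r+\gamma/2,\qquad M[m](t)=\sup_{0\le t'\le t}e^{\omega(t-t')}|m(t')| .
\]

\begin{lemma}\label{l:lin}
Take two trajectories with the same data, indicators and $\w_\perp(0)$. The first is an SGF, and the second is an SGF or the null trajectory. While both satisfy $M[m]\le\eta$, the difference $\delta m$ of their magnetizations solves \eqref{e:lin} with
\[
|\mathsf e-\varrho|\le\sqrt\eta\,M[\delta m].
\]
Here $\varrho=0$ for two SGFs. Otherwise $\varrho=(j/n_b)\sum_\mu s_\mu f_\mu(c_\mu+\sqrt\Delta g_\mu)$, evaluated on the null trajectory.
\end{lemma}

\begin{proof}
Write $M=M[\delta m]$ and $\delta f_\mu=\varphi_\mu\delta h_\mu$, where the secant slopes satisfy $-\poly\le\varphi_\mu\le k$. Then
\[
\frac{\dd}{\dd t}\|\delta u\|\le(k-r)\|\delta u\|+\poly\cdot\big(|\delta m|+\|s\delta\xi\|\big).
\]
The bound \eqref{e:xib} holds for differences without its constant term. Take suprema with the weight $e^{\omega(t-t')}$ in both inequalities. Since $\omega-(k-r)=\gamma/2$, for small $b$ we get
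\[
\|\delta u\|+\|s\delta f\|\le\poly\cdot M,\qquad\|s\delta\xi\|=o_b(1)M .
\]
Since $|f(h)|\le k|h|$, all particles of both trajectories satisfy $|H|\le(1+2k/\gamma)\eta$. By \eqref{e:close}, the norm of $s(\varphi-k)$ over positive samples is at most $\poly\cdot\eta+o_b(1)$. For these samples write $\delta f_\mu=k(\delta m+\delta u_\mu)+\iota_\mu$. Cauchy--Schwarz gives
\[
\frac1{n_b}\sum_{c_\mu=1}s_\mu|\iota_\mu|\le\poly\cdot\eta M.
\]

Solving the equation for $\delta u_\mu$ yields
\[
\delta u_\mu(t)=\int_0^te^{(k-r)(t-t')}\,e^{-k\int_{t'}^t(1-s_\mu)}\,s_\mu(t')\,\big(k\,\delta m+\iota_\mu\big)(t')\,\dd t' .
\]
By (G3) and (G4), the quantity $n_b^{-1}\sum_{c_\mu=1}s_\mu(t)s_\mu(t')e^{-k\int_{t'}^t(1-s_\mu)}$ equals $e^{-\rho(t-t')}+o_b(1)$ when $t-t'\le b^{-1/4}$. It is always at most $2$. Moreover $e^{(k-r)(t-t')}M(t')\le e^{-\gamma(t-t')/2}M(t)$. Therefore
\[
\frac1{n_b}\sum_{c_\mu=1}s_\mu\delta u_\mu=\int_0^tke^{(k-r-\rho)(t-t')}\delta m(t')\,\dd t'+O(\poly\cdot\eta M).
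\]
The integral is $\bar u$. Substitute in \eqref{e:m} and use $\poly\cdot\eta\le\sqrt\eta$.
\end{proof}

The next proof compares two trajectories as in \cite{Jin}, and uses random signs in the spirit of \cite{CCFM}.

\begin{lemma}\label{l:esc}
Let $t_0$ be the first time at which $M[m]=\eta$. With probability tending to one, $t_0=O(\log d)$ in the random case and $t_0$ is bounded independently of $d$ in the seeded case. Up to a global change of sign, $\eta_0:=m(t_0)\in[j\eta/10,\eta]$, and for all $a\ge0$
\begin{equation}\label{e:profile}
H(t_0,t_0-a)=\frac{k\eta_0}\gamma\big(1-e^{-\gamma a}+O(j)\big),\qquad H(t_0,t_0-a)\ge\frac{\eta_0}2 .
\end{equation}
In the seeded case with $R=0$, these conclusions hold on all of $\mathcal G$.
\end{lemma}

\begin{proof}
The bounds on $t_0$ follow from $M[m](t)\ge e^{\omega t}|m(0)|$.

\emph{Growth criterion.} In the setting of Lemma~\ref{l:lin}, decompose $\delta m=P+P_-$ along the eigenvectors of \eqref{e:lin}. With $j_1=(r-\sigma_-)/(\sigma_+-\sigma_-)=j(1+o(1))$, we have
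\[
\dot P=\sigma_+P+j_1\mathsf e,\qquad\dot P_-=\sigma_-P_-+(1-j_1)\mathsf e,\qquad P(0)=j_1\delta m(0).
\]
A tilde denotes multiplication by $e^{-\omega t}$. Let $\Xi=\int_0^{e^{2cd}}|\tilde\varrho|\,\dd t$. Since $\omega-\sigma_-\ge1$,
\begin{equation}\label{e:Mb}
|\tilde P_-|\le|\delta m(0)|+\Xi+\sqrt\eta\,\tilde M,\qquad
\tilde M(t)\le2\Big(\sup_{[0,t]}|\tilde P|+|\delta m(0)|+\Xi\Big).
\end{equation}
Call $t'$ an \emph{ignition time} if
\[
|\tilde P(t')|=\sup_{[0,t']}|\tilde P|\ge j_1\max\big(|\delta m(0)|,4\Xi\big)\quad\text{and}\quad\tilde P(t')\ne0 .
\]
For $t\ge t'$ put $\hat P=\tilde P-j_1\int_{t'}^t\tilde\varrho$. As long as $|\hat P|$ has been non-decreasing, we have $|\hat P-\tilde P|\le|\hat P|/4$ and $\tilde M\le5|\hat P|/j_1$. The derivative of $\hat P$ is then within $5\sqrt\eta|\hat P|$ of $\gamma\tilde P/2$. By continuity,
\begin{equation}\label{e:grow}
\frac\gamma4\le\frac{\dd}{\dd t}\ln|\hat P|\le\gamma
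\end{equation}
for as long as Lemma~\ref{l:lin} applies.

\emph{Ignition.} Compare the SGF with the null trajectory. Changing the sign of $\z_\mu$ preserves $\mathcal G$. In the null trajectory it changes the sign of $f_\mu$ and leaves the other forces unchanged. So $\varrho(t)$ is conditionally a sum with independent signs. By \eqref{e:apriori}, its conditional variance is at most $C(1+\max_\mu g_\mu^2)/d$. Put $\Xi_d=(\ln d)/\sqrt d$. Markov's inequality gives $\Xi\le\Xi_d/4$ with probability tending to one.

In the seeded case, $t'=0$ is therefore an ignition time. If $R=0$, the null trajectory vanishes and $\Xi=0$ surely.

In the random case, condition on everything except $m(0)\sim\mathcal N(0,R/d)$. Call a value $m(0)\in[-\Xi_d,\Xi_d]$ \emph{slow} if $|\tilde P|<\Xi_d$ on $[0,\sqrt{\ln d}]$. By \eqref{e:Mb}, $M[m]<\eta$ on this interval for as long as $|\tilde P|\le\Xi_d$. Apply \eqref{e:grow} to the difference of two slow trajectories, for which $0$ is an ignition time. This gives
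\[
j_1|\delta m(0)|\,e^{\gamma\sqrt{\ln d}/4}\le2\,\Xi_d .
\]
The slow values thus form a set of diameter $o(d^{-1/2})$, which has vanishing probability. For every other value in $[-\Xi_d,\Xi_d]$, the first time at which $|\tilde P|=\Xi_d$ is an ignition time $t'\le\sqrt{\ln d}$.

\emph{Profile.} In both cases $|P(t')|\le2b$ for large $d$. By \eqref{e:grow},
\[
\eta\le(10b/j_1)\,e^{(\omega+\gamma)(t_0-t')},
\]
so $t_0-t'\to\infty$ as $b\to0$. On $[t_0-r^{-2},t_0]$ we therefore have $|m(0)|+\Xi=o_b(1)|\hat P|$. On this interval it follows that $\tilde m=\hat P(1+O(\sqrt\eta/j))$ and $\frac{\dd}{\dd t}\ln|\hat P|=\gamma/2+O(\sqrt\eta)$. Hence $|m(t_0)|\ge j\eta/10$ and
\[
m(t)=m(t_0)e^{\sigma_+(t-t_0)}(1+O(j)),\qquad t_0-r^{-2}\le t\le t_0 .
\]
Along a particle, $\varphi=f(H)/H$ lies in $[k-\poly\cdot\eta,k]$ up to time $t_0$, and
\[
H(t_0,t_0-a)=m(t_0)+\int_{t_0-a}^{t_0}\varphi(t)\,m(t)\,e^{\int_t^{t_0}(\varphi-r)}\,\dd t .
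\]
Times before $t_0-r^{-2}$ contribute at most $(2k\eta/\gamma)e^{-\gamma/(2r^2)}=o(\eta_0)$. The remaining times give \eqref{e:profile}, since $\gamma/k=O(j)$.
\end{proof}

\section{The cycle}\label{a:cycle}

The rest of the argument is deterministic. Suppose that $\eta_0/2\le m\le G/2$ and that all particles are non-negative. The youngest particles then bound $F$ below by a positive constant independent of $b$. For small $b$, \eqref{e:part} gives
\begin{equation}\label{e:Phi}
0<(1-j)F\le\Phi\le(1+j)F .
\end{equation}
In particular the particles remain non-negative. The estimates below keep $m$ strictly inside the stated range, so \eqref{e:Phi} holds from $t_0$ onward by continuity. Particles solve the same scalar equation and never cross. By \emph{impulse} we mean a time integral of $\Phi$.

\subsection{The first pulse}

\begin{lemma}\label{l:first}
Let $e_0$ be the exit time of the particle born at time $0$. Then $e_0=t_0+12+o(1)$. The particles born before $t_0$ split into three sets, with weights measured at $t_0$:
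\begin{enumerate}[label=(\roman*),nosep]
\item a set of weight $1-o(1)$, called \emph{pulse $0$}, whose members exit within $O(Q^{-3})$ of $e_0$;
\item a set of weight $O(Q^{-4})$;
\item a set whose members do not exit before $t_0+N-1$.
\end{enumerate}
Moreover $Q/3\le m(t_0+r^8)\le3Q$.
\end{lemma}

\begin{proof}
Put $t_0'=t_0+r^8$. By (L3), a particle above $\eta_0/2$ reaches $G_1$ within time $O(j^{-1/2}/k)=O(r^9)$. Along a particle,
\begin{equation}\label{e:work}
\int f(H)\,\dd t=\text{displacement}-\int\Phi\,\dd t+r\int H\,\dd t .
\end{equation}
As long as all particles are below $G+Q^2$, this bounds the impulse on $[t_0,t_0']$ by $2Q$. That bound in turn keeps them below $G+3Q$. The same identity shows that an impulse of at least $Q/2$ is delivered by time $t_0+O(r^9)$. This proves the bounds on $m$.

\emph{The particles keep their lags.} Give the particle born at $t_0-a$ the \emph{rank} $U=1-e^{-\gamma a}$, and let $\nu=Q^{-5}$. Since $\rho/\gamma\to1$, the ranks below a small number $x$ have weight comparable to $x$. Any interval of ranks of length $\nu$ has weight $O(Q^{-4})$.

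Let $h_1\le G$ be a particle of rank at least $\nu$, and let $h_2$ be any particle ahead of it. By (L3) and $\Phi>0$, the ratio $h_1/h_2$ is non-decreasing. It is thus at least $\nu/2$, by \eqref{e:profile}. Hence $\Phi\le4jkh_1/\nu$, and $\Phi/V(h_1)=O(j/\nu)$.

The clock $\Theta(h)=\int^h\dd h/V$ of such a particle therefore advances at unit rate up to a total error $O(\sqrt j/(\nu k))$, until the particle reaches $G$. Take ranks with $\nu\le U_1\le U_2-\nu$. By \eqref{e:profile}, their clocks initially differ by at least $k^{-1}\big(\ln(U_2/U_1)-O(j/\nu)\big)$. Using $V\ge c_0kh$, we conclude that
\begin{equation}\label{e:lag}
\text{when rank $U_2$ reaches $G$, rank $U_1$ is below }G\,(U_1/U_2)^{c_0/2}.
\end{equation}

\emph{The rear pushes the front over the trap.} Use \eqref{e:lag} with $U_2=Q^{-1/4}$ and $U_1=Q^{-1/2}$. At that moment all ranks above $2U_2$ are past $G$, and all ranks below $U_1/2$ are below $G/2$. By \eqref{e:work}, the latter deliver an impulse of at least $j(Q^{-1/2}/3)(G/3)=\sqrt Q/9$ before $t_0'$. Since $V\ge-2$ on $[0,E]$, all ranks above $2Q^{-1/4}$ are in the chute at time $t_0'$.

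On $[t_0',t_0+N-1]$ we have $m\ge r^3$, so only particles of age $O(Q/k)$ lie below $G_1$. They contribute $O(jkG\cdot rQ/k)=O(rQ^2)$ to $F$. No particle reaches a step in this period, by \eqref{e:clock} below, whose proof uses only these bounds and (L2). Thus $\Phi=O(rQ^2)$. In the trap coordinate, particles with $y\le3$ stay there and particles with $y\ge y_*$ move on.

\emph{Few particles linger.} Suppose that two particles with ranks $\nu\le U_1\le U_2-\nu$ both lie in $[3,y_*]$ at time $t_0+Q^{-3}$. They have then been there since $t_0'$. By \eqref{e:lag}, their distance was at least $1$ when the front one reached $G$.

Along any solution of \eqref{e:part} between them, the derivative of the flow is $\exp\int V'\dd t$. Below $G_1$ we have $\dd t\le\dd h/V$, so the negative part of this integral is bounded by the total decrease of $\ln V$, which is $O(Q)$. In the trap $V'\ge-2$, and on $[3,y_*]$ we have $V'=Q^5$. Their distance at time $t_0+Q^{-3}$ is thus at least $\exp(Q^2/2-O(Q))$, a contradiction.

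The particles in $[3,y_*]$ at that time therefore have weight $O(Q^{-4})$, and form set (ii). Those below form set (iii). Those above, which include the particle born at $0$, lie within distance $O(Q)$ of one another, where the speed is at least $Q^4/2$. From there to $E$ the clock $\int\dd h/V$ advances at rate $1+O(rQ^2)$. This gives (i). The chute takes time $O(1/Q)$ and the readout takes time $12+o(1)$, which gives $e_0$.
\end{proof}

\subsection{The force of a pulse}

Suppose that $m\ge r^3$ from $t_0'$ up to the current time. As above, particles below $G_1$ contribute $O(rQ^2)$ to $F$, and (L2) gives $\Phi=O(r^{-3})$.

Write a particle that exited at time $e$ as $H=X(a(t))$. Then $\dot a=1+\Phi/X'(a)$, which is at least $1$, and equals $1+O(r^7)$ once $a\ge r$. Hence
\begin{equation}\label{e:clock}
t-e\le a(t)\le t-e+2r\qquad\text{while }a(t)\le2N+8 .
\end{equation}
The \emph{exit mass} of a set of particles is its total weight, each particle being weighed at its own exit time. On the track $f=X'+rX$. By \eqref{e:track}, the force of a unit of exit mass has three parts:
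\begin{itemize}[nosep]
\item a \emph{kick} at each step $l$, of impulse $\kappa_le^{pa_l/N}(1+o(1))$, delivered within $2r$ of time $e+a_l$;
\item after step $l$ has been reached, a force $O(r\kappa_le^{-\rho(t-e-a_l)})$, coming from the term $rX$;
\item a force $O(rQ)$ times its current weight.
\end{itemize}
The last two bounds also cover particles beyond $X(2N+8)$.

\subsection{The induction}

For $i\ge1$ set $t_i=e_{i-1}+N$. Let \emph{pulse $i$} consist of the particles born in $[t_{i-1}+5,\ t_i-r^{-1/2}]$. Let $e_i$ be the exit time of the particle born at $t_i-N/2$, and put $x_i=e_i-t_i-5$. With $T=N+5$ we have $t_{i+1}-t_i=T+x_i$. Particles in no pulse are called \emph{strays}.

\begin{lemma}\label{l:ind}
Within the time range of Proposition~\ref{p:red}, each pulse $i\ge1$ has exit mass $1-O(\sqrt r)$ and exits within $O(r)$ of $e_i$. Moreover
\[
x_1\in(1-\delta,1),\qquad x_{i+1}=\Psi_p(x_i)+o(1)\in(0,1).
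\]
\end{lemma}

\begin{proof}
Assume the statement up to pulse $i\ge0$, where pulse $0$ is covered by Lemma~\ref{l:first}. We follow pulse $i+1$ on $[t_i+5,\ t_{i+1}+N/2]$. The estimates are first applied up to the earliest exit of one of its members. They show that this exit occurs after $t_{i+1}$, so that neither this pulse nor a later one reaches a step in the interval. Since $m(t_i+1)\ge1$ and $\dot m\ge-rm$, we have $m\ge r^3$ throughout.

\emph{Forces.} The strays born near each $t_l$ have weight $O(\sqrt r)$, and weights fall by a factor $O(r)$ in each period. Together with Lemma~\ref{l:first}, this bounds the exit mass of strays in any interval of length $N$ by $O(Q^{-4})$. Their kicks in such an interval have total impulse $O(1/Q)$.

The pulses deliver only the following kicks, each within $O(Q^{-3})$ of the stated time:
\[
\begin{array}{lll}
\text{source}&\text{time}&\text{impulse}\\\hline
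\text{pulse $i$, step 1}&t_{i+1}&Q^3e^p(1+o(1))\\
\text{pulse $i-1$, step 3 (if $i\ge1$)}\quad&t_{i+1}+2-x_i\quad&3e^{2p}+o(1)\\
\text{pulse $i$, step 2}&t_{i+1}+4&6e^p+o(1)
\end{array}
\]
For the second row, note that $e_{i-1}+2N+7=t_i+N+7=t_{i+1}+2-x_i$. The force not due to kicks is
\begin{equation}\label{e:back}
O(rQ^2)+O\big(rQ^3e^{-\rho(t-t^*)}\big),
\end{equation}
where $t^*$ is the last $t_l\le t+1/Q$ with $l\ge1$. The second term is absent if there is no such $t_l$.

\emph{Storage.} Each member of pulse $i+1$ enters the trap within time $o(1)$ of its birth. There it solves $\dot y=1-y+\Phi$, and it stays in $[0,2]$ until the first kick in the table. Distances between members contract at rate one, whatever $\Phi$ is. At time $t_{i+1}-1$ the pulse therefore has diameter $O(e^{-1/\sqrt r})$.

Since $V'\le Q^5$ on $[G_1,E]$, the diameter stays below $r$ for the next ten time units, or until the first exit. We show next that the exit occurs within this period. The exit times then agree within $O(r)$, and the exit mass is
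\[
e^{-\rho(r^{-1/2}+O(1))}-e^{-\rho(N+O(1))}=1-O(\sqrt r).
\]
Neither bound depends on the spread of the earlier pulses, so these errors do not accumulate.

\emph{Release.} The first kick has impulse between $Q^3/2$ and $2Q^3$. While it lasts, the drift moves the pulse by $O(Q)$. The pulse thus lands in the chute and reaches $Y$ at time $t_{i+1}+O(1/Q)$. This kick also ensures $m(t_{i+1}+1)\ge1$.

\emph{Readout.} Now let $y=h-Y$, and measure time from $t_{i+1}$. On the readout the drift is smooth, positive and independent of $r$. Apart from the two remaining kicks, the impulse over a bounded time is $o(1)$. By Gr\"onwall's inequality, up to errors $o(1)$, the clock $\theta(y)$ advances at unit rate and each kick translates $y$.

Suppose that $i\ge1$. Write $x=x_i$ and $\zeta=3(e^{2p}-1)$. At time $2-x$ the pulse is kicked from $y=2-x$ to $y=5-x+\zeta$. By \eqref{e:theta}, its clock at time $4$ is
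\[
\theta(5-x+\zeta)+(2+x)=7+\zeta-\vartheta\Psi(x-\zeta).
\]
This lies in $[6,8]$, so it is also the position. The last kick takes the pulse to $y=13-\vartheta\Psi_p(x)$, where the clock is $11-\Psi_p(x)$. The pulse exits when the clock is $12$, that is, at time $5+\Psi_p(x)$. Hence $x_{i+1}=\Psi_p(x_i)+o(1)$.

If $i=0$, the pulse is in $[4,4+\vartheta]$ at time $4$ and is kicked to a point of $[9.5,11]$. There the clock lies strictly between $10$ and $10+\delta$. Hence $x_1\in(1-\delta,1)$.
\end{proof}

\section{Generalization error and itineraries}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $p$ in a small open interval around $0$, which corresponds to an open interval of $\tau$. Part (c) follows from Lemma~\ref{l:ind}. The bounds on $t_1=t_0+N+12+o(1)$ follow from Lemma~\ref{l:esc}.

Integrate $\dot m=-rm+\Phi$, using the list of kicks and \eqref{e:back}. For small $r$ this gives
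\[
m\ge Q^3/4\ \text{ on }[t_i+\epsilon,t_i+1/\epsilon],\qquad
m=O(Q^2)+O\big(Q^3e^{-r(t-t_i)/2}\big)\ \text{ on }[t_i,t_{i+1}-\epsilon].
\]
For $t\ge t_i+\epsilon T$ the last term is $O(Q^3e^{-\epsilon Q/2})=o(1)$. The door is at $Q^{5/2}$. So $m$ exceeds twice the door value on the intervals in (a), and is below half of it on the intervals in (b). Since $\Delta q=o_b(1)$, formula \eqref{e:gen} gives (a) and (b) for small $b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:nolimit}]
In the seeded case $t_1$ is bounded. Fix an interval of length $2T+2$ that starts after this bound. With probability tending to one, it contains an integer time with $\eg\le\epsilon$ and an integer time with $\eg\ge\frac12-\epsilon$. The minimum and maximum over these finitely many times pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:words}]
Use the construction with $\delta=1/8$ and a smooth $\Psi:\mathbb R\to[\frac14,\frac34]$; the condition $\delta<\epsilon$ was needed only for part (c). Choose $\Psi$ equal to $\frac12$ on $[0.8,1.1]$, to $\frac14$ near $0.45$ and $0.55$, and to $\frac34$ near $0.48$ and $0.52$. Take $\vartheta$ smaller than the radii of these neighborhoods. Let $\mathcal T$ correspond to $p\in\mathcal P$.

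The indicators for different $p$ differ by a time change with factor close to one. After adjusting constants, one event $\mathcal G$ therefore serves for all $p$. Since $R=0$, Lemmas~\ref{l:esc}--\ref{l:ind} hold on this event for all $p\in\mathcal P$ simultaneously, and so do (a) and (b).

On bounded time intervals the trajectory depends continuously on $p$. Particles cross $E$ with positive speed, so by induction each $e_i$ and each $x_i$ is continuous in $p$.

Since $x_1\in(7/8,1)$, we have $x_2=\frac12-D(p)/\vartheta+o(1)$. As $D(p)/\vartheta$ ranges over $[-\frac1{16},\frac1{16}]$, the values of $x_2$ cover $[0.45,0.55]$.

Suppose that $x_i$ covers $[0.45,0.55]$ on a closed interval of parameters. By continuity, some closed subinterval is mapped by $x_i$ onto $I_i$. At one endpoint of $I_i$ we have $x_{i+1}\le\frac5{16}+o(1)$, and at the other $x_{i+1}\ge\frac{11}{16}-o(1)$. So $x_{i+1}$ covers $[0.45,0.55]$ on this subinterval. We can iterate up to $i=K$, because $t_{K+2}\le e^{2cd}$ for large $d$. Any parameter in the last subinterval has the required itinerary.
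\end{proof}

\end{document}
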